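# Stability of Stochastic Weight Averaging with General Sampling: A Short Proof and the Sharp Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang et al. (2024a) state that stochastic weight averaging (SWA), run for $T$ steps of size $\alpha\le c/t$ on $n$ examples, has uniform stability $\mathcal O(T^{\frac{c\beta}{c\beta+2}}/n)$. The loss is bounded, Lipschitz and $\beta$-smooth, and sampling is with or without replacement. The step-size condition has two readings, and we settle both. (i) For a fixed step, as in their definition of the algorithm, we prove the theorem in a few lines. One argument covers both sampling schemes, needs no bound on the loss, and gives the stronger rate $\mathcal O(1/n)$. (ii) For the decaying steps $\alpha_t=c/t$, the statement is false. We show that the worst-case rate for $T\le n$ is $\Theta(T^{\frac{c\beta}{c\beta+1}}/n)$. We also determine the exact worst-case stability for convex losses.

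## 1. Introduction

SWA returns the mean of the iterates of stochastic gradient descent (SGD), and this mean often has a lower test error than the last iterate (Izmailov et al., 2018). Wang et al. (2024a), cited below as [W], study this effect through uniform stability. Their main theorem is stated once for each sampling scheme [W, Theorems 5.1 and 5.2]. It concerns an $L$-Lipschitz, $\beta$-smooth loss $g$ with values in $[0,1]$, and non-increasing steps $\alpha\le c/t$. It asserts that the outputs on two datasets differing in one example satisfy

$$\mathbb E\,|g(\bar w_T;z)-g(\bar w'_T;z)|\le C(c,\beta,L)\,\frac{T^{\frac{q}{q+2}}}{n},\qquad q:=c\beta. \tag{1}$$

The condition $\alpha\le c/t$ can be read in two ways.

- **Fixed step.** A single number $\alpha$ satisfies $\alpha\le c/t$ for all $t\le T$, that is, $\alpha\le c/T$. The algorithm is defined with a fixed step in [W, Eqs. (6)–(9)]. A follow-up by four of the same authors also records (1) as a result for the constant step $c/T$ (Wang et al., 2024b, Table 1).
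- **Decaying step.** Step $t$ has its own size $\alpha_t\le c/t$. This reading is suggested by the word "non-increasing" and by the comparison with SGD in [W, Table 1].

We prove (1) under the first reading. Under the second we give a counterexample and prove the best possible replacement.

Three difficulties shape the proof in [W], and each can be avoided. ① A recursion for the average involves all past gradients. We bound the SGD iterates and average only in the last line. ② Expansion factors produce nested sums. Adding one constant to the expected distance makes its recursion purely multiplicative. ③ Draws without replacement are dependent. We never condition on a draw, so only its marginal distribution matters.

*Table 1.* Worst-case stability of SWA, with $q=c\beta$. The last column holds with and without replacement. The lower bound in the last row assumes $T\le n$.

| Setting | Stated in [W] | Proved here |
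|---|---|---|
| Convex, fixed $\alpha\le 2/\beta$ | $\alpha L^2T/n$ with replacement, $4\alpha L^2\ln T/n$ without | Exactly $\alpha L^2(T+1)/n$ (Theorem 4.1) |
| Non-convex, fixed $\alpha\le c/T$ | $\mathcal O(T^{\frac q{q+2}}/n)$ | $\mathcal O(1/n)$ (Theorem 5.1) |
| Non-convex, $\alpha_t=c/t$ | $\mathcal O(T^{\frac q{q+2}}/n)$ | $\Theta(T^{\frac q{q+1}}/n)$ (Theorems 5.3 and 5.4) |

### 1.1. Our Contributions

- We give a short proof of the fixed-step theorem, with weaker hypotheses and a stronger conclusion. It consists of Lemma 3.3(1) and Theorem 5.1, cites no other result, and replaces [W, Eqs. (44)–(80)].
- We prove matching upper and lower bounds for the steps $c/\max\{t,m\}$, which interpolate between the two readings. This disproves (1) for the steps $c/t$ and shows for which $m$ it holds.
- We correct the two convex bounds of [W].

## 2. Related Work

**SWA algorithm.** Iterate averaging goes back to Ruppert (1988) and Polyak & Juditsky (1992). Stability bounds for it under convexity appear in Hardt et al. (2016) and Xiao et al. (2022). The non-convex analysis of [W] was extended to tail averages and selected checkpoints by Wang et al. (2024b; 2025). These proofs also use a recursion for the average, and their bounds grow polynomially in $T$ at step $c/T$.

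**Generalization analysis.** Uniform stability is due to Bousquet & Elisseeff (2002). Hardt et al. (2016) prove the rate $\mathcal O(T^{q/(q+1)}/n)$ for the last SGD iterate with $\alpha_t\le c/t$. Zhang et al. (2021) obtain lower bounds for SGD on smooth losses, including $\Omega(T^q/n^{1+q})$ in the non-convex case with $T>n$. Our counterexample uses their mechanism, in which one example excites a direction of negative curvature. Bassily et al. (2020) similarly let one example push a trajectory away from the origin, and their lower bounds for nonsmooth convex losses survive averaging.

**General sampling.** Writing the stability recursion for each realization of the indices is an established way to treat different sampling schemes (Feldman & Vondrák, 2019; Lei & Ying, 2020; Bassily et al., 2020). The last of these works also passes from iterates to their average by the triangle inequality, as we do.

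The closest work is Hardt et al. (2016). Lemma 3.3 is a form of their growth recursion, and Theorem 5.3 uses their idea of discarding runs that meet the changed example early. Adding a constant is the textbook way to solve an affine recurrence. The tools in our upper bounds are therefore standard. What we add is the observation that they suffice for the fixed-step theorem, and the matching lower bound for decaying steps.

## 3. Preliminary

### 3.1. Problem Setup

Let $g(w;z)$ be the loss of $w\in\mathbb R^d$ on an example $z\in\mathcal Z$. Fix $c,\beta,L>0$ and put $q=c\beta$. Every loss below has the following two properties.

**Definition 3.1** ($L$-Lipschitz, $\beta$-smooth). For all $u,v$ and $z$,

$$|g(u;z)-g(v;z)|\le L\|u-v\|,\qquad \|\nabla g(u;z)-\nabla g(v;z)\|\le\beta\|u-v\|.$$

In particular, $\|\nabla g\|\le L$.

### 3.2. SGD and SWA Algorithm

Given a dataset $S=(z_1,\dots,z_n)$, a starting point $w_0$ and deterministic steps $\alpha_t\ge0$, set

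$$w_t=w_{t-1}-\alpha_t\nabla g(w_{t-1};z_{i_t}),\qquad \bar w_T=\frac1T\sum_{t=1}^Tw_t .$$

By **general sampling** we mean that $(i_1,\dots,i_T)$ is drawn independently of the data and each $i_t$ is uniform on $\{1,\dots,n\}$. The indices may depend on one another arbitrarily. This includes sampling with replacement, sampling without replacement, and cycling through a random permutation.

### 3.3. Stability and Generalization Definition

Let $S$ and $S'$ agree except at position $j$. Run the algorithm on both with the same starting point and indices, and mark the second run by primes. Write

$$\delta_t=\|w_t-w'_t\|,\qquad X_t=\mathbf 1\{i_t=j\}.$$

Then $\delta_0=0$ and $\mathbb EX_t=1/n$.

**Definition 3.2** (Uniform stability). Let $\epsilon_{stab}=\sup_{S,S',z}\mathbb E|g(\bar w_T;z)-g(\bar w'_T;z)|$, where $S,S'$ range over such pairs.

This is the quantity bounded in (1). For i.i.d. data it bounds the expected difference between population and empirical risk (Hardt et al., 2016, Theorem 2.2). Our lower bounds hold without the absolute value, so they also apply to the signed version in [W, Definition 3.4].

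The Lipschitz property and the triangle inequality give

$$|g(\bar w_T;z)-g(\bar w'_T;z)|\le\frac LT\sum_{t=1}^T\delta_t. \tag{2}$$

**Lemma 3.3** (One step). *For every realization of the indices:*

**(1)** $\delta_t\le(1+\alpha_t\beta)\delta_{t-1}+2\alpha_tLX_t$.

**(2)** *If each $g(\cdot;z)$ is convex and $\alpha_t\le2/\beta$, then* $\delta_t\le\delta_{t-1}+2\alpha_tLX_t$.

*Proof.* Put $u=w_{t-1}$, $v=w'_{t-1}$ and $D=\nabla g(u;z_{i_t})-\nabla g(v;z_{i_t})$. Then

$$w_t-w'_t=(u-v-\alpha_tD)+\alpha_t\big(\nabla g(v;z'_{i_t})-\nabla g(v;z_{i_t})\big).$$

The second term vanishes unless $i_t=j$, so its norm is at most $2\alpha_tLX_t$. Since $\|D\|\le\beta\|u-v\|$, part (1) follows.

For part (2), gradients of convex $\beta$-smooth functions on $\mathbb R^d$ satisfy $\langle D,u-v\rangle\ge\|D\|^2/\beta$ (Nesterov, 2004, Theorem 2.1.5). Hence

$$\|u-v-\alpha_tD\|^2\le\|u-v\|^2-\alpha_t(2/\beta-\alpha_t)\|D\|^2\le\|u-v\|^2.\qquad\square$$

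## 4. Generalization Bound under Convexity

This section is not needed for the main theorem.

**Theorem 4.1.** *Let the loss be convex, $L$-Lipschitz and $\beta$-smooth, and let $\alpha_t=\alpha\le2/\beta$. Under general sampling,*

$$\epsilon_{stab}\le\frac{\alpha L^2(T+1)}{n}.$$

*For every such sampling scheme, a linear loss attains equality.*

*Proof.* Lemma 3.3(2) gives $\mathbb E\delta_t\le2\alpha Lt/n$, and (2) then gives the bound.

For equality, take $g(w;z)=Lzw$ on $\mathbb R\times\{-1,1\}$, with $S=(-1,\dots,-1)$ and $S'=(1,-1,\dots,-1)$. Then $w_t-w'_t=2\alpha L\sum_{s\le t}X_s$, so

$$\mathbb E[g(\bar w_T;1)-g(\bar w'_T;1)]=\frac LT\sum_{t=1}^T\frac{2\alpha Lt}{n}=\frac{\alpha L^2(T+1)}n.\qquad\square$$

*Remark* 4.2. It follows that $T$ must be replaced by $T+1$ in [W, Theorem 4.1]. The bound $4\alpha L^2\ln T/n$ of [W, Theorem 4.2] is false for large $T$. In [W, Eq. (40)], one possible time of the changed example receives weight $1/T$, but the $T$ possible times are not summed.

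## 5. Generalization Bound under Non-Convexity

### 5.1. Fixed Step Size

**Theorem 5.1** (Main theorem). *Let the loss be $L$-Lipschitz and $\beta$-smooth, and let $\alpha_t\le c/T$ for all $t$. Under general sampling,*

$$\epsilon_{stab}\le\frac{2L^2e^{c\beta}}{\beta n}.$$

*Since $T^{q/(q+2)}\ge1$, this proves (1) for a fixed step, both with and without replacement.*

*Proof.* Let $a=2L/(\beta n)$, so that $\mathbb E[2\alpha_tLX_t]=\alpha_t\beta a$. Take expectations in Lemma 3.3(1) and add $a$ to both sides:

$$\mathbb E\delta_t+a\le(1+\alpha_t\beta)\,(\mathbb E\delta_{t-1}+a). \tag{3}$$

As $\delta_0=0$, we get $\mathbb E\delta_t\le a(1+c\beta/T)^T\le ae^{c\beta}$ for every $t\le T$. By (2), $\epsilon_{stab}\le Lae^{c\beta}$. $\square$

*Remark* 5.2. The non-convex proofs of Hardt et al. (2016), [W] and Wang et al. (2024b; 2025) condition on the two runs agreeing up to a time $t_0$. They then unroll a recursion, estimate the resulting sum and optimize $t_0$. The last three also bound accumulated gradients, and [W] adds a case analysis for sampling without replacement. The proof above has no $t_0$, no conditioning, no sum to estimate and no cases. It applies unchanged to any fixed convex combination of iterates, including tail averages and the last iterate.

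### 5.2. Decaying Step Size

For an integer $1\le m\le T$, consider the steps $c/\max\{t,m\}$. The choice $m=T$ is the fixed step $c/T$, and $m=1$ is the decaying step $c/t$. Define

$$\Phi=\min\Big\{(T/m)^q,\;T^{\frac q{q+1}}\Big\}.$$

**Theorem 5.3.** *Let the loss be $L$-Lipschitz and $\beta$-smooth with values in $[0,1]$, and let $\alpha_t\le c/\max\{t,m\}$. Under general sampling,*

$$\epsilon_{stab}\le\Big(2+\frac{2L^2e^q}\beta\Big)\frac\Phi n.$$

*Proof.* Fix an integer $0\le k\le T$. Let $I$ be the indicator of $X_1=\dots=X_k=0$, with $I=1$ if $k=0$. Then $\mathbb P(I=0)\le k/n$, and $I\delta_t=0$ for $t\le k$.

Multiply Lemma 3.3(1) by $I$. Since $\mathbb E[IX_t]\le1/n$, inequality (3) holds with $I\delta_t$ in place of $\delta_t$, and we iterate it from time $k$. Bounding the loss difference by $1$ when $I=0$, and by (2) when $I=1$, gives

$$\epsilon_{stab}\le\frac kn+\frac{2L^2}{\beta n}\exp\Big(\beta\sum_{t=k+1}^T\alpha_t\Big).$$

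For $k=0$, the sum is at most $c+c\ln(T/m)$, so the exponential is at most $e^q(T/m)^q$.

For $k=\lceil T^{q/(q+1)}\rceil\le2T^{q/(q+1)}$, the sum is at most $c\ln(T/k)$, so the exponential is at most $(T/k)^q\le T^{q/(q+1)}$. The better of the two choices gives the claim. $\square$

This bound is tight up to a constant, and a single loss shows it for all $m\le T\le n$.

**Theorem 5.4.** *For all $c,\beta,L>0$, there are a constant $c_0>0$ and an $L$-Lipschitz, $\beta$-smooth loss $g:\mathbb R\times\{0,1\}\to[0,1]$ with the following property. Let $1\le m\le T\le n$, $\alpha_t=c/\max\{t,m\}$ and $w_0=0$. Let $S=(0,\dots,0)$ and $S'=(1,0,\dots,0)$. Then, under uniform sampling with or without replacement,*

$$\mathbb E\big[g(\bar w_T;1)-g(\bar w'_T;1)\big]\ge c_0\,\frac\Phi n.$$

*Proof sketch.* The run on $S$ stays at a stationary point, to the right of which the loss has curvature $-\beta$. In the run on $S'$, drawing the changed example by time about $k/2$ moves the iterate right by at least a multiple of $1/k$. This event has probability of order $k/n$. For a suitable $k$, the curvature then magnifies the displacement by order $(T/k)^q$ before time $T/2$. The iterates never move left, so averaging keeps at least half of it. Appendix A gives the complete proof.

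*Remark* 5.5 (Where the stated rate holds). Take $m=1$. The steps $c/t$ are non-increasing, and the loss meets every hypothesis of [W, Theorems 5.1 and 5.2]. The lower bound divided by $T^{q/(q+2)}/n$ equals

$$c_0\,T^{\frac{q}{(q+1)(q+2)}},$$

which is unbounded. So under the decaying reading, (1) is false for every $c,\beta,L>0$ and for both sampling schemes.

More generally, in the range $T\le n$, the rate in (1) holds for the steps $c/\max\{t,m\}$ if and only if $m=\Omega(T^{(q+1)/(q+2)})$. It also holds whenever $\alpha_t\le c/(2t)$, by Theorem 5.3 with $c/2$ in place of $c$.

*Remark* 5.6 (The step that fails). In [W, Eqs. (53)–(54)], the factor $(1+\alpha\beta)^T$ becomes $(1+q/t)^t\le e^q$. This gives every earlier step the size of the current one. For $\alpha_s=c/s$, the accumulated factor is instead $\prod_{s\le t}(1+q/s)$, which has order $t^q$.

*Remark* 5.7 (The last iterate). In our example $w'_T\ge\bar w'_T$, so the lower bound also holds for the last iterate. With replacement, its proof remains valid for $T\le2n$. At $T=2n$ it conflicts with the upper bound $\mathcal O(T^q\log n/n^{1+q})$ stated for $T>n$ in the arXiv version of Zhang et al. (2021). We use no result of that paper.

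## 6. Conclusion

For a fixed step, the main theorem of [W] follows from the recursion (3) and the triangle inequality, with the better rate $\mathcal O(1/n)$. For the steps $c/t$ it is false, and the correct exponent is $c\beta/(c\beta+1)$, the same as for SGD. The smaller exponent in (1) therefore comes from smaller steps and is not an effect of averaging.

**Limitations:** Our lower bounds concern worst-case uniform stability. They do not bound the expected generalization gap from below for any particular data distribution, and they do not contradict the empirical benefits of SWA.

## References

Bassily, R., Feldman, V., Guzmán, C., and Talwar, K. Stability of stochastic gradient descent on nonsmooth convex losses. In *NeurIPS*, 2020. arXiv:2006.06914.

Bousquet, O. and Elisseeff, A. Stability and generalization. *Journal of Machine Learning Research*, 2:499–526, 2002.

Feldman, V. and Vondrák, J. High probability generalization bounds for uniformly stable algorithms with nearly optimal rate. In *COLT*, 2019. arXiv:1902.10710.

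Hardt, M., Recht, B., and Singer, Y. Train faster, generalize better: Stability of stochastic gradient descent. In *ICML*, 2016. arXiv:1509.01240.

Izmailov, P., Podoprikhin, D., Garipov, T., Vetrov, D., and Wilson, A. G. Averaging weights leads to wider optima and better generalization. In *UAI*, 2018.

Lei, Y. and Ying, Y. Fine-grained analysis of stability and generalization for stochastic gradient descent. In *ICML*, 2020. arXiv:2006.08157.

Nesterov, Y. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

Polyak, B. T. and Juditsky, A. B. Acceleration of stochastic approximation by averaging. *SIAM Journal on Control and Optimization*, 30(4):838–855, 1992.

Ruppert, D. Efficient estimations from a slowly convergent Robbins–Monro process. Technical report, Cornell University, 1988.

[W] Wang, P., Shen, L., Tao, Z., He, S., and Tao, D. Generalization analysis of stochastic weight averaging with general sampling. In *ICML*, PMLR 235:51442–51464, 2024a.

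Wang, P., Shen, L., Tao, Z., Sun, Y., Zheng, G., and Tao, D. A unified analysis for finite weight averaging. arXiv:2411.13169, 2024b.

Wang, P., Hu, S., Tao, Z., Wang, G., Yu, D., Shen, L., Zheng, Q., and Tao, D. SeWA: Selective weight average via probabilistic masking. arXiv:2502.10119, 2025.

Xiao, J., Fan, Y., Sun, R., Wang, J., and Luo, Z.-Q. Stability analysis and generalization bounds of adversarial training. In *NeurIPS*, 2022.

Zhang, Y., Zhang, W., Bald, S., Pingali, V., Chen, C., and Goswami, M. Stability of SGD: Tightness analysis and improved bounds. arXiv:2102.05274, 2021.

# Supplementary Material

## A. Proof of Theorem 5.4

**The loss.** Let $r=\min\{L/\beta,\,\beta^{-1/2}\}$ and define

$$\phi(u)=\max\{0,\;r-|u-r|\},\qquad g(w;z)=\beta\int_{w+rz}^\infty\phi(u)\,du .$$

The tent function $\phi$ is $1$-Lipschitz, takes values in $[0,r]$ and has integral $r^2$. Hence $0\le g\le\beta r^2\le1$. The derivative $\partial_wg(w;z)=-\beta\phi(w+rz)$ is $\beta$-Lipschitz and has absolute value at most $\beta r\le L$. We will also use

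$$\phi(w)=w\quad\text{and}\quad\phi(w+r)=r-w\ge r/2\ge w\qquad\text{for }0\le w\le r/2. \tag{4}$$

**The two runs.** Since $\phi(0)=0$, the run on $S$ stays at $0$. The run on $S'$ obeys

$$w'_t=w'_{t-1}+\alpha_t\beta\,\phi(w'_{t-1}+rX_t), \tag{5}$$

so it is nonnegative and non-decreasing. For every realization of the indices, therefore,

$$\Delta:=g(\bar w_T;1)-g(\bar w'_T;1)=\beta\int_0^{\bar w'_T}\phi(u+r)\,du\ge0. \tag{6}$$

**An early draw.** Set

$$k=\max\{m,\lceil T^{q/(q+1)}\rceil\},\qquad \ell=\lceil k/2\rceil,\qquad \rho=\frac{T^q}{k^{q+1}},\qquad \kappa=\frac q{(2q+4)^q}.$$

Then $k\le T$, $\ell\le n$ and $\rho\le1$. Also $\kappa\le qe^{-q}\le1/2$.

Let $E$ be the event that index $1$ is drawn in the first $\ell$ steps. Without replacement, $\mathbb P(E)=\ell/n$. With replacement, $\mathbb P(E)\ge1-e^{-\ell/n}\ge\ell/(2n)$, because $\ell\le n$. In both cases,

$$\mathbb P(E)\ge\frac k{4n}. \tag{7}$$

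On $E$, let $\tau\le\ell$ be the time of the first such draw. Then $w'_{\tau-1}=0$ and $\max\{\tau,m\}\le k$, so

$$w'_\tau=\alpha_\tau\beta r\ge qr/k.$$

**Growth.** We claim that, on $E$,

$$w'_t\ge\kappa\rho r\qquad\text{for every integer }t\in[T/2,T]. \tag{8}$$

Such a $t$ satisfies $t\ge\ell\ge\tau$. If $w'_t>r/2$, the claim follows from $\kappa\rho\le1/2$.

Otherwise all iterates up to time $t$ lie in $[0,r/2]$. By (4) and (5), $w'_s\ge(1+\alpha_s\beta)w'_{s-1}$ for all $1\le s\le t$, whatever the value of $X_s$. Since $\tau\le k$, and $\alpha_s\beta=q/s$ for $s>k$, we obtain

$$w'_t\ge\frac{qr}k\prod_{s=k+1}^t\Big(1+\frac qs\Big)\ge\frac{qr}k\Big(\frac t{(q+2)k}\Big)^q. \tag{9}$$

If $t\le k$, the product is empty and the second inequality is immediate. If $t>k$, it follows from

$$\sum_{s=k+1}^t\ln\Big(1+\frac qs\Big)\ge\sum_{s=k+1}^t\frac q{s+q}\ge q\ln\frac{t+1+q}{k+1+q}\ge q\ln\frac t{(q+2)k}.$$

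Using $t\ge T/2$ in (9) proves (8).

**Averaging.** At least half of the times $1,\dots,T$ lie in $[T/2,T]$, so $\bar w'_T\ge\kappa\rho r/2$ on $E$. By (4), the integrand in (6) is at least $r/2$ on $[0,\kappa\rho r/2]$. Thus $\Delta\ge\beta\kappa\rho r^2/4$ on $E$. Together with $\Delta\ge0$ and (7), this gives

$$\mathbb E\Delta\ge\frac{\beta\kappa r^2}{16}\cdot\frac{k\rho}n=\frac{\beta\kappa r^2}{16}\cdot\frac{(T/k)^q}n.$$

Finally, $k\le2\max\{m,T^{q/(q+1)}\}$ implies $(T/k)^q\ge2^{-q}\Phi$. The theorem follows with $c_0=2^{-q-4}\beta\kappa r^2$, which depends only on $c,\beta,L$. $\square$
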